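# SHARP LIMITS OF MINIMAX MULTIPLE SHRINKAGE PREDICTION FOR ORTHOGONAL REGRESSION

Claude

*Autonomous unpublished manuscript*

Suppose that at least $q$ of the $p$ predictors in a normal linear model with known variance are irrelevant, but we do not know which. We ask how much a minimax predictive density can be guaranteed to improve on the uniform prior procedure under Kullback–Leibler loss. For orthogonal designs with comparable past and future information, and for $q=p^{\alpha+o(1)}\ge(\log p)^6$ with $0\le\alpha<1$, the answer is asymptotic to
$$\Big\{1-\alpha-\big(3\sqrt{1-\alpha}-\sqrt8\big)_+^2\Big\}\frac{r\,q^2\log p}{2\pi^2p},$$
where $r$ is the harmonic mean of the future-to-past information ratios. One estimator attains this value without knowledge of $q$. If minimaxity is not required, the squared term disappears, so minimaxity has a first-order cost exactly when $\alpha<1/9$. For Bayes procedures satisfying the superharmonicity conditions of George and Xu (2008), the corresponding constant is at most $\alpha$, which is strictly suboptimal whenever $\alpha<1/2$. The results extend to asymptotically orthogonal designs.

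## 1. INTRODUCTION

Consider the regression model
$$X\sim N_m(A\beta,I),\qquad Y\sim N_n(B\beta,I), \tag{1}$$
in which $A$ and $B$ are known matrices of rank $p$, and $X$ and $Y$ are independent given $\beta\in R^p$. A predictive estimator $\hat p(y|x)$ has Kullback–Leibler (KL) risk $R_{KL}(\beta,\hat p)=E_\beta\log\{p(Y|\beta)/\hat p(Y|X)\}$. The formal Bayes estimator $\hat p_U$ under the uniform prior is minimax with constant risk (Liang and Barron, 2004). Hence $\hat p$ is minimax if and only if its *gain*
$$G(\beta,\hat p)=R_{KL}(\beta,\hat p_U)-R_{KL}(\beta,\hat p)$$
is nonnegative for every $\beta$.

George and Xu (2008) gave superharmonicity conditions under which a Bayes estimator is minimax in (1); see also George, Liang, and Xu (2006) and Kobayashi and Komaki (2008). Following George (1986), they mixed priors over subsets of the predictors. The resulting multiple shrinkage estimators remain minimax, and are meant to reduce risk whichever subset turns out to be irrelevant.

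We determine how well this aim can be met. Let $\Theta_q$ be the set of $\beta$ with at least $q$ zero components, and define
$$\Gamma_q=\sup_{\hat p\ \mathrm{minimax}}\ \inf_{\beta\in\Theta_q}G(\beta,\hat p),\qquad \Gamma_q^*=\sup_{\hat p}\ \inf_{\beta\in\Theta_q}G(\beta,\hat p).$$
We let $p\to\infty$ under the following assumptions, writing $\ell=\log p$.

**(A1)** $A'A$ and $B'B$ are diagonal, and the ratios $r_i=(B'B)_{ii}/(A'A)_{ii}$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa$.

**(A2)** $q\ge\ell^6$ and $(\log q)/\ell\to\alpha\in[0,1)$.

Put
$$r=\frac{p}{\sum_i 1/r_i},\qquad \Delta=\frac{r\,q^2\ell}{2\pi^2p},\qquad c(\alpha)=1-\alpha-\big(3\sqrt{1-\alpha}-\sqrt8\big)_+^2 .$$
Our main result is that, under (A1) and (A2),
$$\Gamma_q\sim c(\alpha)\Delta\qquad\text{and}\qquad\Gamma_q^*\sim(1-\alpha)\Delta. \tag{2}$$
The two constants agree for $\alpha\ge1/9$ and differ for $\alpha<1/9$. At $\alpha=0$ their ratio is $12\sqrt2-16\approx0.971$.

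The transition arises because a minimax estimator may not lose anywhere, even where no coefficient vanishes. A prior can therefore spend some mass outside $\Theta_q$ to cancel the trace that the zeros leave in the data. This pays only when $q$ is small.

The closest sharp results we know for prediction concern the opposite regime, in which nearly all coefficients vanish. Mukherjee and Johnstone (2015, 2022) found the asymptotic minimax risk there and attained it with discrete priors, and Zhai and Ročková (2026) attained it with the horseshoe prior. Those results do not require dominance of $\hat p_U$. For squared error loss, Bhagwat, Strawderman, and George (2026) extended minimax multiple shrinkage to proper priors through superharmonic square roots. Our priors descend from the lattice priors of Mallows (1978) and Johnstone (1994); see also Bickel (1983) for the scalar problem of doing well at a point. The sources of our other tools are given where they are used.

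In Section 2, we prove the upper bounds in (2), which are lower bounds on risk. In Section 3, we construct estimators that attain them. In Section 4, we show that no estimator satisfying the conditions of George and Xu (2008) can guarantee more than $(\alpha+o(1))\Delta$. In Section 5, we treat correlated designs, for which our bounds match when the design is asymptotically orthogonal, and we obtain the same transition under squared error loss.

## 2. PRIORS THAT LIMIT THE RISK REDUCTION

Let $\Sigma_A=(A'A)^{-1}$ and $\Sigma_C=(A'A+B'B)^{-1}$ be the covariance matrices of the least squares estimates $\hat\beta_x$ and $\hat\beta_{x,y}$. Set
$$M=\Sigma_A-\Sigma_C,\qquad \Sigma_w=\Sigma_C+wM,\qquad Z_w\sim N_p(\beta,\Sigma_w),\qquad 0\le w\le1 .$$
Rescaling a predictor changes neither $\Theta_q$ nor the attainable risks. Under (A1) we may therefore take $\Sigma_C=I$ and $M=R=\mathrm{diag}(r_1,\dots,r_p)$.

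Throughout, $\phi$ is the standard normal density, $V(t)=\exp\{-t^2/(2\ell)\}$, and $\eta\in(0,1/4)$ is fixed until the end of each proof. Constants $C$ do not depend on $p$ or $\beta$, and $p$ is taken sufficiently large.

LEMMA 1. *Suppose that $\Sigma_C\succeq I$ and $M\preceq R$. Let $\Pi$ be a probability distribution with finite second moments, let $F$ be the density of $\Pi*N_p(0,I)$, and let $J_i=\int(\partial_iF)^2/F$. Then, for every $\hat p$,*
$$\int G(\beta,\hat p)\,\Pi(d\beta)\le\frac12\sum_i r_iJ_i .$$

Proof. The Bayes estimator maximizes the left side (Aitchison, 1975). By Lemma 3 of George and Xu (2008), its average gain is the marginal entropy of $Z_1$ minus that of $Z_0$. By de Bruijn's identity, this equals $\frac12\int_0^1\mathrm{trace}(M\mathcal J_w)\,dw$, where $\mathcal J_w$ is the Fisher information matrix of the marginal of $Z_w$. That marginal is a convolution of $F$, so $\mathcal J_w$ is at most the information matrix of $F$. ■

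We want priors with a large atom at zero that is nearly invisible after Gaussian smoothing. Let $\omega_1$ and $\omega_2$ be fixed positive multiples of $\sqrt\ell$ with $\omega_2\le\omega_1\le2\omega_2$. For a fixed $\gamma\in[0,1)$, put
$$P_1=\frac1{1+\gamma},\qquad P_2=\frac\gamma{1+\gamma},\qquad \omega_*=\omega_2+(\omega_1-\omega_2)\frac{1-\gamma}{1+\gamma}.$$
The next lemma gives two measures that each mimic Lebesgue measure up to frequency $\omega_2$, and whose average does so up to $\omega_1$. They are Clark measures (Clark, 1972). Their errors cancel much as those of Gaussian and anti-Gaussian quadrature rules do (Laurie, 1996).

LEMMA 2. *There are positive measures $\mu_1,\mu_2$ on the line with $\mu_1(\{0\})=2\pi/\omega_*$ and the following property. If $\psi$ is a real polynomial times a normal density, and $e^{-\omega_2y}\le1/2$, then*
$$\Big|\int\psi\,d\mu_j-\int\psi\,dt\Big|\le4e^{-\omega_2y}\int|\psi(t+\mathrm iy)|\,dt,\qquad j=1,2, \tag{3}$$
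$$\Big|\sum_jP_j\int\psi\,d\mu_j-\int\psi\,dt\Big|\le6e^{-\omega_1y}\int|\psi(t+\mathrm iy)|\,dt. \tag{4}$$

Proof. With $\tau=\omega_1-\omega_2$, define
$$s_1(\zeta)=e^{\mathrm i\omega_2\zeta}\,\frac{\gamma+e^{\mathrm i\tau\zeta}}{1+\gamma e^{\mathrm i\tau\zeta}},\qquad s_2(\zeta)=-e^{\mathrm i\omega_2\zeta}.$$
These functions are holomorphic on the closed upper half-plane, where $|s_j(t+\mathrm iy)|\le e^{-\omega_2y}$. On the real line, $s_j=e^{\mathrm i\theta_j}$ with
$$\theta_1'(t)=\omega_2+\frac{\tau(1-\gamma^2)}{|1+\gamma e^{\mathrm i\tau t}|^2},\qquad \theta_2'(t)=\omega_2 .$$
Let $\mu_j$ put mass $2\pi/\theta_j'(t)$ at every real solution of $s_j(t)=1$. Because $s_1(0)=1$ and $\theta_1'(0)=\omega_*$, the atom at zero is as stated.

Apply Poisson summation to the Schwartz function $(\psi/\theta_j')\circ\theta_j^{-1}$, and then shift the contour. This gives
$$\int\psi\,d\mu_j-\int\psi\,dt=2\,\mathrm{Re}\sum_{k\ge1}\int\psi s_j^k\,dt=2\,\mathrm{Re}\int\Big(\frac{\psi s_j}{1-s_j}\Big)(t+\mathrm iy)\,dt,$$
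and (3) follows. For (4), write $s_j/(1-s_j)=s_j+s_j^2/(1-s_j)$. The second term has modulus at most $2e^{-2\omega_2y}\le2e^{-\omega_1y}$. The first terms average to
$$P_1s_1+P_2s_2=\frac{(1-\gamma)e^{\mathrm i\omega_1\zeta}}{1+\gamma e^{\mathrm i\tau\zeta}},$$
which has modulus at most $e^{-\omega_1y}$. ■

We now insert these measures into the center of a wide Laplace distribution. Let $t_j=\int V d\mu_j/\int V dt$. Taking $y=\omega_1$ in (3) gives $|t_j-1|\le Ce^{-\omega_1^2/2}$. Define
$$a_i=\frac{(1+\eta)\,r\,q\,\omega_*}{\pi p\,r_i},\qquad \nu_{ji}(dt)=\frac{a_i}2\Big[e^{-a_i|t|}dt+\Big(1-\frac1\ell\Big)V(t)\{\mu_j(dt)-t_j\,dt\}\Big].$$
Here $a_i=p^{\alpha-1+o(1)}$ and $V(t)\le e^{a_i^2\ell/2}e^{-a_i|t|}$, so $\nu_{ji}$ is a probability distribution for large $p$. Our prior is
$$\Pi=P_1\bigotimes_{i=1}^p\nu_{1i}+P_2\bigotimes_{i=1}^p\nu_{2i}. \tag{5}$$
Under its first component, the number of zeros is a sum of independent indicators with mean $(1-1/\ell)(1+\eta)q$. Chernoff's inequality and direct calculation give
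$$\Pi(\Theta_q)\ge P_1(1-e^{-q/C}),\qquad \frac12\sum_ir_ia_i^2=(1+\eta)^2\frac{\omega_*^2}{\ell}\Delta. \tag{6}$$

Let $f_i$ be the convolution of $\phi$ with the Laplace density $(a_i/2)e^{-a_i|t|}$, and write $\nu_{ji}*\phi=f_i+e_{ji}$. Note that $|f_i'|\le a_if_i$.

LEMMA 3. *Uniformly in $i$ and $j$,*
$$\frac{|e_{ji}|+|e_{ji}'|}{f_i}\le C\sqrt\ell\,e^{-\omega_2^2/2},\qquad \int\frac{e_{ji}^2+e_{ji}'^2}{f_i}\le Ca_i\ell^{3/2}e^{-\omega_2^2}. \tag{7}$$
*Suppose also that $\omega_1^2/\ell>1-\alpha$, and that either $\gamma=0$ or $\omega_2^2/\ell>1/2$. Then the prior (5) has $J_i\le(1+o(1))a_i^2$ uniformly in $i$.*

Proof. Take $\psi(t)=V(t)\phi(z-t)$ or $V(t)\phi'(z-t)$. For $y\le C\sqrt\ell$,
$$\int|\psi(t+\mathrm iy)|\,dt\le Ce^{y^2/2}\int V(t)(1+y+|z-t|)\phi(z-t)\,dt\le C\sqrt\ell\,e^{y^2/2}V(z)^{1/2}.$$
Using (3) with $y=\omega_2$, together with the bound on $t_j-1$, we get
$$|e_{ji}|+|e_{ji}'|\le Ca_i\sqrt\ell\,e^{-\omega_2^2/2}V^{1/2}.$$
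Also $f_i(z)\ge(a_i/4)e^{-a_i|z|}\ge a_iV(z)^{1/2}/8$, which proves (7). Using (4) with $y=\omega_1$ shows in the same way that $\bar e_i=P_1e_{1i}+P_2e_{2i}$ satisfies (7) with $\omega_1$ in place of $\omega_2$.

Fix $i$, and let $F_1,F_2$ be the marginal densities of the other $p-1$ coordinates under the two components. Given those coordinates, the $i$th has density
$$f_i+\bar e_i+(W-P_1)(e_{1i}-e_{2i}),\qquad W=\frac{P_1F_1}{P_1F_1+P_2F_2}. \tag{8}$$
Squared Hellinger distance is subadditive over products, and the $a_k$ are mutually comparable. Hence (7) gives
$$E(W-P_1)^2=\int\frac{P_1^2P_2^2(F_1-F_2)^2}{P_1F_1+P_2F_2}\le2\gamma\int\big(\sqrt{F_1}-\sqrt{F_2}\big)^2\le C\gamma\,p\,a_i\ell^{3/2}e^{-\omega_2^2}.$$
Now $J_i$ is the expected Fisher information of (8), and (8) is at least $(1-o(1))f_i$. Minkowski's inequality therefore yields
$$\sqrt{J_i}\le(1+o(1))\,a_i\Big[1+C\big(\ell^{3/2}e^{-\omega_1^2}/a_i\big)^{1/2}+C\big(\gamma\,p\,\ell^3e^{-2\omega_2^2}\big)^{1/2}\Big].$$
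The last two terms tend to zero by hypothesis. ■

THEOREM 1. *Under (A1) and (A2), $\Gamma_q\le(c(\alpha)+o(1))\Delta$ and $\Gamma_q^*\le(1-\alpha+o(1))\Delta$.*

Proof. First take $\gamma=0$ and $\omega_1^2=\omega_2^2=(1+\eta)(1-\alpha)\ell$. Given any $\hat p$, the estimator $(1-p^{-2})\hat p+p^{-2}\hat p_U$ has gain at least $\max\{G(\beta,\hat p)-2p^{-2},\,-2\ell\}$. Applying Lemmas 1 and 3 to it gives
$$\Big\{\inf_{\Theta_q}G(\beta,\hat p)-2p^{-2}\Big\}\Pi(\Theta_q)-2\ell\,\Pi(\Theta_q^c)\le(1+o(1))(1+\eta)^3(1-\alpha)\Delta .$$
By (6) and (A2), both $p^{-2}$ and $\ell\,\Pi(\Theta_q^c)$ are $o(\Delta)$. Letting $\eta\to0$ proves the bound on $\Gamma_q^*$. It also proves the bound on $\Gamma_q$ when $\alpha\ge1/9$.

For $\alpha<1/9$, take
$$\omega_1^2=(1+\eta)(1-\alpha)\ell,\qquad \omega_2^2=\frac{(1+\eta)\ell}2,\qquad P_1=\frac{2\omega_2-\omega_1}{2(\omega_1-\omega_2)}.$$
Because $1/\sqrt2\le\omega_2/\omega_1<3/4$, we have $1/2<P_1<1$, so this choice corresponds to some $\gamma\in(0,1)$. It gives $\omega_*=2(2\omega_2-\omega_1)$ and
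$$\frac{\omega_*^2}{P_1}=8(2\omega_2-\omega_1)(\omega_1-\omega_2)=\omega_1^2-(3\omega_1-4\omega_2)^2=(1+\eta)c(\alpha)\ell .$$
A minimax estimator has nonnegative gain off $\Theta_q$. Thus Lemma 1 gives $\Gamma_q\,\Pi(\Theta_q)\le\frac12\sum r_iJ_i$. By Lemma 3 and (6), $\Gamma_q\le(1+o(1))(1+\eta)^3c(\alpha)\Delta$. Let $\eta\to0$. ■

**Example (Replicated design)**

Let $A=B$ have orthogonal columns, so that $r=1$. If the $q$ irrelevant predictors are known, one can put the harmonic prior on their coefficients. By homogeneity of its marginal, the gain is then exactly $\frac12(q-2)\log2$. If they are unknown and $q\sim\sqrt p$, Theorem 1 shows that no estimator can guarantee more than $(1+o(1))(\log p)/(4\pi^2)$.

## 3. PREDICTIVE ESTIMATORS THAT ATTAIN THE LIMIT

We build predictive estimators from vector fields, using the relation between drift and relative entropy (see Föllmer, 1985). Call a family of fields $g_w:R^p\to R^p$, $0\le w\le1$, *regular* if it is bounded and jointly measurable, and the $i$th component is uniformly Lipschitz in $z_i$ for each $i$.

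LEMMA 4. *For every regular family there is a predictive estimator $\hat p$ such that, for all $\beta$,*
$$G(\beta,\hat p)\ge\frac12\int_0^1E_\beta\big\{2\,\mathrm{div}\,g_w-g_w'M^{-1}g_w\big\}(Z_w)\,dw. \tag{9}$$

Proof. Join $U_0=\hat\beta_x$ to $U_1=\hat\beta_{x,y}$ by an independent Brownian bridge with covariance parameter $M$. Let $\mathbb P$ be the joint law of $(X,Y,U)$. Let $\mathbb Q$ be the law obtained when $Y$ is drawn instead from $\hat p_U(\cdot|X)$.

We have $U_1-U_0=\Sigma_CB'(Y-B\hat\beta_x)$. The law of $Y-B\hat\beta_x$ given $X$ under $\mathbb Q$ equals its unconditional law under $\mathbb P$. Thus, under $\mathbb Q$, $U_t-U_0$ is a Brownian motion with covariance $M$, independent of $X$. Define
$$\mathcal E=\exp\Big\{-\int_0^1g_{1-t}(U_t)'M^{-1}dU_t-\frac12\int_0^1(g_{1-t}'M^{-1}g_{1-t})(U_t)\,dt\Big\}$$
and $\hat p(y|x)=\hat p_U(y|x)E_{\mathbb Q}(\mathcal E|x,y)$. This does not involve $\beta$, and it integrates to one by Novikov's criterion.

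The two laws are equivalent and agree conditionally on $(X,Y)$, so Jensen's inequality gives $G\ge E_{\mathbb P}\log\mathcal E$. Under $\mathbb P$, $U_{1-w}$ is a Brownian motion in $w$ started from $N_p(\beta,\Sigma_C)$. Hence $U_t$ has drift $-M\Sigma_{1-t}^{-1}(U_t-\beta)$ in its own filtration, and
$$E_{\mathbb P}\log\mathcal E=\int_0^1E_\beta\Big\{g_w(Z_w)'\Sigma_w^{-1}(Z_w-\beta)-\frac12(g_w'M^{-1}g_w)(Z_w)\Big\}dw .$$
Stein's identity turns this into (9). ■

Our estimators use two regular fields, a coarse field $h^0$ and a fine field $h$. Let $v=1+\kappa/\ell$ and $Z\sim N_p(\beta,vI)$. Set
$$g_w(z)=\begin{cases}r\ell\,E\,h(z+\xi_w),\quad \xi_w\sim N_p(0,vI-\Sigma_w),& w\le1/\ell,\\ r\,h^0(z),& w>\kappa^2/\ell,\\ 0,&\text{otherwise.}\end{cases}$$
By Jensen's inequality and the definition of $r$, (9) implies
$$G\ge\frac r2\Big[\int_{\kappa^2/\ell}^1E\big\{2\,\mathrm{div}\,h^0-p\max_i(h_i^0)^2\big\}(Z_w)\,dw+E\big\{2\,\mathrm{div}\,h-\kappa^2\ell\|h\|^2\big\}(Z)\Big]. \tag{10}$$

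The coarse field is a version of the truncated estimator of Stein (1981), with a data-dependent multiplier. Let $N_L(z)=\#\{i:|z_i|\le L\}$, and let $\mathrm{clip}(x)$ be the point of $[-1,1]$ nearest to $x$. Define the nondecreasing function $\chi(N)=(N^2-2N-1)1\{N\ge3\}$.

LEMMA 5. *For $L'>0$, let $t(z)$ be the larger of $L'$ and the third smallest $|z_j|$. Let $n_i(z)=\#\{j\ne i:|z_j|\le L'\}$. The field*
$$h_i^0(z)=\frac{\max(n_i-1,1)}{p\,t}\,\mathrm{clip}(z_i/t)$$
*is regular, and almost everywhere*
$$2\,\mathrm{div}\,h^0-p\max_i(h_i^0)^2\ge\frac{\chi(N_{L'})}{pL'^2}.$$

Proof. Regularity holds because $n_i$ does not depend on $z_i$ and $t\ge L'$ is Lipschitz. If $N=N_{L'}\ge3$, then $t=L'$, the divergence is $N(N-2)/(pL'^2)$, and $|h_i^0|\le(N-1)/(pL')$. This gives the bound.

If $N\le2$, every multiplier equals one. The two smallest coordinates each contribute $1/(pt^2)$ to the divergence, the third contributes $-1/(pt^2)$, and the rest contribute zero. The left side is then $1/(pt^2)>0$. ■

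From now on, let
$$L=\ell^2,\qquad L'=L+\ell,\qquad \mathcal S=\{i:|Z_i|\le L\},\qquad N=|\mathcal S|,\qquad \lambda=\frac N{2L}.$$
For $w>\kappa^2/\ell$, we can obtain $Z_w$ from $Z$ by adding independent normal noise with variances at most $\kappa$. With probability $1-o(1)$, no component of that noise exceeds $\ell$ in absolute value. Hence, uniformly in $\beta$ and $w$,
$$E\chi(N_{L'}(Z_w))\ge(1-o(1))E\chi(N),\qquad EN_{L'}(Z_w)\ge(1-o(1))EN. \tag{11}$$

The coarse field thus contributes about $4\lambda^2/p$ to the bracket in (10). The fine field will exchange this for a quantity that is sensitive to exact zeros. It uses Fourier deconvolution, as does Jin's (2008) estimator of the proportion of nonzero means. For a bounded function $f$, write
$$\bar f(t)=E\{f(T)\mid |T|\le L\},\qquad T\sim N(t,v).$$

LEMMA 6. *Let $K(t)=V(t)\int_{-\omega}^\omega e^{\mathrm i\xi t}\sigma(\xi)\,d\xi$ be real, with $\omega^2\le\ell$ and $\int|\sigma|\le\sqrt\ell$. For large $p$, and any $v\in[1,1+\kappa/\ell]$, there is a real function $\hat K$ supported on $[-L,L]$ such that*
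$$\|\hat K\|_\infty\le C\sqrt\ell\,e^{\omega^2/2},\qquad \big\|\overline{\hat K}-K\big\|_\infty\le\frac1p,\qquad \Big|\int\hat K-\int K\Big|\le\frac1p .$$

Proof. The function
$$K^*(z)=\mathrm{Re}\int_{-\omega}^\omega\sqrt{\frac\ell{\ell-v}}\exp\Big\{-\frac{\ell\xi^2}2-\frac{(z-\mathrm i\ell\xi)^2}{2(\ell-v)}\Big\}\sigma(\xi)\,d\xi$$
satisfies $EK^*(T)=K(t)$, and so $\int K^*=\int K$. The real part of the exponent is $(\ell v\xi^2-z^2)/\{2(\ell-v)\}$. Therefore $|K^*|\le C\sqrt\ell\,e^{\omega^2/2}V$.

Take $\hat K=K^*1_{[-L,L]}$. Outside $[-L/4,L/4]$, the functions $K^*$ and $K$ and their absolute integrals are at most $e^{-\ell^3/40}$. This proves the first and third claims.

For $|t|\le L/2$, the conditioning event fails with probability at most $2e^{-L^2/(8v)}$, which gives the second claim. For $t>L/2$, compare the density of $T$ on $[-L/4,L/4]$ with its density on $[L/2-1,L/2]$. This shows that
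$$\Pr\big(|T|\le L/4\ \big|\ |T|\le L\big)\le Le^{-(L/4-1)^2/(2v)}.$$
Thus $\overline{\hat K}(t)$ and $K(t)$ are both $o(1/p)$. The case $t<-L/2$ is symmetric. ■

The next inequality supplies the sharp constant.

LEMMA 7. *Let $e=(e_1,e_2)'$ with $0\le e_2\le2e_1$, and let $S$ be a symmetric $2\times2$ matrix with $S\succeq ee'$. For $\lambda\ge0$ and $\Lambda=36/\eta^2$,*
$$Q:=\lambda S_{22}+\Lambda(S_{11}-\lambda)^2+\Lambda S_{12}^2\ge4(1-\eta)e_1^2e_2^2 .$$

Proof. Put $t=e_1e_2$. We may assume $Q<4t^2$, so that $|S_{11}-\lambda|$ and $|S_{12}|$ are at most $\eta t/3$. Because $t\le2S_{11}$, we have $\lambda\ge(1-2\eta/3)S_{11}$.

Reversing the sign of the off-diagonal entries of $S-ee'$ leaves it nonnegative definite. Adding $ee'$ back and taking the determinant gives
$$S_{11}S_{22}\ge(2t-S_{12})^2\ge4t^2(1-\eta/6)^2 .$$
Hence $\lambda S_{22}\ge4(1-\eta)t^2$. ■

THEOREM 2. *Under (A1), there is a sequence of minimax predictive estimators $\hat p$, not depending on $q$, such that*
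$$\inf_{\beta\in\Theta_q}G(\beta,\hat p)\ge(c(\alpha)-o(1))\Delta$$
*for every sequence $q$ satisfying (A2). For such $q$, also $\Gamma_q^*\ge(1-\alpha-o(1))\Delta$. Consequently (2) holds.*

Proof. We use (10) with $h^0$ from Lemma 5. In Steps 1–4, error terms depend only on $p$, $\kappa$, and $\eta$.

*Step 1: pair fields.* Let $f$ and $g$ be bounded and supported on $[-L,L]$, with $\int f=0$. Define
$$\mathcal T[f,g]_i(z)=\Big(\int_{-\infty}^{z_i}f\Big)\sum_{j\ne i}g(z_j).$$
The $i$th component vanishes for $|z_i|\ge L$, and $N_L(z)$ is constant while $z_i$ moves in $[-L,L]$. We may therefore let $f$ and $g$ depend on $N_L(z)$ without losing regularity or adding terms to the divergence. The coordinates of $Z$ are independent given $\mathcal S$, so
$$E(\mathrm{div}\,\mathcal T\mid\mathcal S)=\sum_{i,j\in\mathcal S,\ i\ne j}\bar f(\beta_i)\bar g(\beta_j), \tag{12}$$
$$E(\|\mathcal T\|^2\mid\mathcal S)\le4L^2\|f\|_\infty^2\big(N^3\|\bar g\|_\infty^2+N^2\|g\|_\infty^2\big). \tag{13}$$

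*Step 2: the fine field.* Set $h=0$ unless $\ell^6\le N\le p^{1-\eta}$. In that range, choose the frequencies
$$\omega_1^2=(1-\eta)\log\frac pN,\qquad \omega_2=\min\Big\{\frac{3\omega_1}4,\sqrt{\frac{(1-\eta)\ell}2}\Big\},\qquad b=2\omega_2-\omega_1 .$$
Then $\sqrt2-1\le b/\omega_1\le1/2$, and
$$4b(\omega_1-b)=\omega_1^2-(3\omega_1-4\omega_2)^2=(1-\eta)\,\ell\,c\Big(\frac{\log N}\ell\Big). \tag{14}$$
Consider the real orthonormal functions
$$u_1(t)=\frac1{\sqrt{2\pi b}}\int_{|\xi|\le b/2}e^{\mathrm i\xi t}d\xi,\qquad u_2(t)=\frac1{\sqrt{2\pi(\omega_1-b)}}\int_{b/2<|\xi|\le\omega_1/2}e^{\mathrm i\xi t}d\xi .$$
They satisfy $u_1(0)^2=b/(2\pi)$ and $u_2(0)^2=(\omega_1-b)/(2\pi)$.

Put $K_{jk}=Vu_ju_k$. Lemma 6 applies to $K_{11}$ and $K_{12}$ with $\omega=\omega_2$, and to $K_{22}$ with $\omega=\omega_1$. Because $|u_j(t)|\le C/|t|$, we have $\int|u_ju_k|(1-V)\le C/\sqrt\ell$. Thus $d_{jk}=\int\hat K_{jk}$ equals $1\{j=k\}+o(1)$.

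Let $k_L$ be the uniform density on $[-L,L]$, and let $H_{jk}=\hat K_{jk}-d_{jk}k_L$. With $\Lambda$ as in Lemma 7, define
$$h=\frac{2(1-\eta)}p\Big\{\mathcal T[H_{22},k_L]+2\Lambda\,\mathcal T[H_{11},H_{11}]+2\Lambda\,\mathcal T[H_{12},H_{12}]\Big\}.$$

*Step 3: its contribution.* Let $S_{jk}=\sum_{i\in\mathcal S}K_{jk}(\beta_i)$. In (12), restore the terms with $i=j$ and replace $\overline{\hat K}_{jk}$ by $K_{jk}$. The resulting error is $O(N\ell+N^2\sqrt\ell/p)$, which is $o(\lambda^2)$ because $N\ge\ell^6$. Therefore
$$\begin{aligned}\frac p2E(\mathrm{div}\,h\mid\mathcal S)&=(1-\eta)\big\{\lambda(S_{22}-d_{22}\lambda)+2\Lambda(S_{11}-d_{11}\lambda)^2+2\Lambda(S_{12}-d_{12}\lambda)^2\big\}+o(\lambda^2)\\&\ge(1-\eta)(Q-\lambda^2)-o(\lambda^2),\end{aligned} \tag{15}$$
where we used $2(x-y)^2\ge x^2-2y^2$.

By Lemma 6, $\|\bar H_{jk}\|_\infty\le C\sqrt\ell$. Hence (13) gives
$$p\,\ell\,E(\|h\|^2\mid\mathcal S)\le C\ell^{11}\lambda^2\,\frac{Ne^{\omega_1^2}+e^{2\omega_2^2}}p\le C\ell^{11}\lambda^2\big(p^{-\eta^2}+p^{-\eta}\big)=o(\lambda^2). \tag{16}$$

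*Step 4: minimaxity and gain.* By (10), (11), and Lemma 5, $G\ge(2r/p)E\Phi$, where
$$\Phi=(1-o(1))\frac{\chi(N)}{4L^2}+\frac p4E\big(2\,\mathrm{div}\,h-\kappa^2\ell\|h\|^2\ \big|\ \mathcal S\big).$$
For large $p$, (15) and (16) show that
$$\Phi\ge\begin{cases}0,&N<\ell^6,\\ \eta\lambda^2/2+(1-\eta)Q,&\ell^6\le N\le p^{1-\eta},\\ \lambda^2/2,&N>p^{1-\eta}.\end{cases}$$
Because $Q\ge0$, the gain is nonnegative for every $\beta$. The estimator is thus exactly minimax.

Let $N_0$ be the number of $i\in\mathcal S$ with $\beta_i=0$. Every matrix $(K_{jk}(t))$ is nonnegative definite, so $S\succeq ee'$ for $e=\sqrt{N_0}\,(u_1(0),u_2(0))'$. Lemma 7 and (14) give
$$Q\ge(1-\eta)^2\,\frac{N_0^2\ell}{4\pi^2}\,c\Big(\frac{\log N}\ell\Big).$$

Suppose that $\ell^6\le q\le p^{1-2\eta}$ and $\beta\in\Theta_q$. With probability $1-o(1)$, we have $N\ge N_0\ge q$. On this event, if $N\le q\ell^3$, then $N$ is in the middle range and $(\log N)/\ell=(\log q)/\ell+o(1)$. If $N>q\ell^3$, then $\Phi\ge\eta q^2\ell^2/8$, which exceeds $q^2\ell$. It follows that, for all $p$ beyond a threshold depending only on $\eta$ and $\kappa$, and for all such $q$,
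$$\inf_{\Theta_q}G\ge(1-\eta)^4\,c\Big(\frac{\log q}\ell\Big)\Delta .$$
Let $\eta$ decrease to zero sufficiently slowly with $p$, and use $\hat p_U$ for the finitely many remaining $p$. This proves the first assertion.

*Step 5: the unconstrained problem.* Fix $\eta$ again, and let $\omega^2=(1-\eta)\log(p/q)$ and $a=q\omega/(\pi p)$. Let $K=Vu_1^2$, where $u_1$ is now formed with $b=\omega$. In (10), use
$$h_i^0=a\,\mathrm{clip}(z_i/L'),\qquad h_i=2a(1-\eta)\int_{-\infty}^{z_i}\Big(\hat K-k_L\int\hat K\Big).$$
By (11), the first term in the bracket of (10) is at least $(1-o(1))4aE\lambda-pa^2$. By Lemma 6 and $K\ge0$,
$$E(2\,\mathrm{div}\,h\mid\mathcal S)\ge4a(1-\eta)\Big\{\frac{N_0\omega}{2\pi}-(1+o(1))\lambda\Big\}.$$
Also $\ell\|h\|^2\le C\ell^6a^2Ne^{\omega^2}=o(a\lambda)$. The terms in $\lambda$ have a nonnegative sum, so on $\Theta_q$,
$$G\ge\frac r2\Big\{(1-\eta-o(1))\frac{2aq\omega}\pi-pa^2\Big\}=(1-2\eta-o(1))(1-\eta)(1-\alpha)\Delta .$$
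Letting $\eta\to0$ gives the bound on $\Gamma_q^*$, and Theorem 1 then gives (2). ■

## 4. THE COST OF SUPERHARMONICITY

Consider a Bayes estimator under a possibly improper prior for which the marginal densities $m_w$ of $Z_w$ are finite. Equations (20), (21), (23), and (27) of George and Xu (2008) express its gain as
$$G(\beta,\hat p)=\int_0^1E_\beta D_w(Z_w)\,dw,\qquad D_w=-\frac{2\,\mathrm{trace}\{M\,\nabla\nabla'\sqrt{m_w}\}}{\sqrt{m_w}}. \tag{17}$$
Their weakest sufficient condition for minimaxity, that of their Theorem 1(ii), is
$$D_w\ge0\quad\text{for all }w\in[0,1]. \tag{18}$$
It is implied by $\mathrm{trace}\{M\nabla\nabla'm_w\}\le0$, and hence by their conditions for subset priors and multiple shrinkage mixtures.

Our proof of Theorem 2 obtained nonnegativity only after averaging over the data. The next result shows that requiring it pointwise is costly.

THEOREM 3. *Under (A1) and (A2), every sequence of Bayes estimators satisfying (18) has*
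$$\inf_{\beta\in\Theta_q}G(\beta,\hat p)\le(\alpha+o(1))\Delta .$$
*For $\alpha<1/2$, such estimators therefore attain asymptotically at most the fraction $\alpha/c(\alpha)<1$ of $\Gamma_q$.*

Proof. Write $u=\sqrt{m_w}$. For a smooth, compactly supported $\psi$, integration by parts and completion of the square give
$$\int D_w\psi^2=2\int\nabla(\psi^2/u)'M\nabla u\le2\int\nabla\psi'M\nabla\psi .$$
Let $F$ be smooth, positive, and integrable. Because $D_w\ge0$, we can apply this to cutoffs of $\sqrt F$ and use Fatou's lemma to obtain
$$\int D_wF\le\frac12\sum_ir_i\int\frac{(\partial_iF)^2}F. \tag{19}$$
Convolution with a probability distribution does not increase the right side.

Take the prior (5) with $\gamma=0$ and $\omega_1^2=\omega_2^2=(\alpha+\eta)\ell$. Put $\epsilon_i=e_{1i}/f_i$ and $k=\ell^2$, and define
$$F^{(0)}=\prod_if_i,\qquad F^{(1)}=\prod_if_i(1+\epsilon_i),\qquad F^{(k)}=\prod_if_i(1+\epsilon_i)^k .$$
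Here $F^{(1)}$ is the density of $\Pi*N_p(0,I)$.

By (7), $k(\|\epsilon_i\|_\infty+\|\epsilon_i'\|_\infty)\to0$ uniformly in $i$. Thus $|\partial_i\log F^{(k)}|\le1$ and $(1+\epsilon_i)^k\le1+k\epsilon_i+Ck^2\epsilon_i^2$. Moreover,
$$\int\epsilon_if_i=0,\qquad \sum_i\int\epsilon_i^2f_i\le Cq\ell^2e^{-\omega_2^2}=p^{-\eta+o(1)}.$$
It follows that $\int F^{(k)}\le1+o(1)$.

For $x\ge0$, we have $x\le(1+\eta)+(1+\eta)^{1-k}x^k$. Therefore
$$F^{(1)}\le(1+\eta)F^{(0)}+(1+\eta)^{1-k}F^{(k)} .$$
Convolve this inequality with $N_p(0,\Sigma_w-I)$, multiply by $D_w\ge0$, and integrate over $z$ and $w$. By (17) and (19),
$$\int G\,d\Pi\le\frac{1+\eta}2\sum_ir_ia_i^2+(1+\eta)^{1-k}\kappa p .$$
The last term is $o(\Delta)$. Because $G\ge0$, (6) now gives $\inf_{\Theta_q}G\le(1+o(1))(1+\eta)^3(\alpha+\eta)\Delta$. Let $\eta\to0$. Finally, $c$ is decreasing and $c(1/2)=1/2$, so $\alpha<c(\alpha)$ for $\alpha<1/2$. ■

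We have not determined whether the bound in Theorem 3 is attained for $0<\alpha<1/2$.

**Example (continued) (Replicated design)**

Consider the mixture of scaled harmonic priors in Section 4 of George and Xu (2008), with any collection of subsets and any weights. If $q\sim p^{1/4}$, its guaranteed gain is asymptotically at most one third of that of the minimax estimator in Theorem 2. If $(\log p)^6\le q=p^{o(1)}$, the fraction tends to zero.

## 5. CORRELATED DESIGNS AND SQUARED ERROR LOSS

The bounds above transfer to any design that can be compared with an orthogonal one. In the next result, $R=\mathrm{diag}(r_i)$ is any diagonal matrix with entries in $[1/\kappa,\kappa]$, and $\Delta$ is computed from $R$.

COROLLARY 1. *Assume (A2). Suppose that, after rescaling the predictors,*
$$I\preceq\Sigma_C\preceq\rho I\qquad\text{and}\qquad R/\rho\preceq M\preceq R$$
*for a bounded sequence $\rho\ge1$. Then the upper bounds in terms of $\Delta$ in Theorems 1 and 3 remain valid, and the lower bounds of Theorem 2 hold with $\Delta/\rho^2$ in place of $\Delta$. In particular, (2) holds if $\rho\to1$.*

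Proof. The upper bounds used only $\Sigma_C\succeq I$ and $M\preceq R$. For the lower bounds, divide $\beta$ by $\sqrt\rho$ and put $\tilde R=R/\rho$. In the new coordinates, $\Sigma_w\preceq I+w\tilde R$ and $M\succeq\tilde R/\rho$.

Let $g_w$ be the fields of Section 3 for the orthogonal design with ratio matrix $\tilde R$. Apply Lemma 4 to
$$\rho^{-1}E\,g_w(z+\xi_w),\qquad \xi_w\sim N_p(0,\,I+w\tilde R-\Sigma_w).$$
By Jensen's inequality, the right side of (9) is at least $1/\rho$ times its value for that orthogonal design, at every $\beta$. The harmonic mean of the entries of $\tilde R$ is $r/\rho$, which supplies the second factor $1/\rho$. ■

**Example (Nearly orthogonal design)**

Suppose that $A'A/m-I$ and $B'B/n-I$ tend to zero in operator norm, and that $n/m$ stays bounded away from zero and infinity. Then (2) holds under (A2) with $r=n/m$. For designs whose correlations do not vanish, Corollary 1 leaves the exact constant open.

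The transition at $\alpha=1/9$ also occurs in the classical estimation problem.

COROLLARY 2. *Let $Z\sim N_p(\beta,I)$, define the gain of an estimator $\delta$ as $p-E_\beta\|\delta(Z)-\beta\|^2$, and assume (A2). The largest gain that can be guaranteed on $\Theta_q$ is asymptotic to $c(\alpha)q^2\ell/(\pi^2p)$ among minimax estimators, and to $(1-\alpha)q^2\ell/(\pi^2p)$ among all estimators.*

Proof. Take $r_i=\kappa=v=1$, so that $q^2\ell/(\pi^2p)=2\Delta$. The gain of $Z-g(Z)$ is $E(2\,\mathrm{div}\,g-\|g\|^2)$, which is concave in $g$. For $g=(1-1/\ell)h^0+h$, it is therefore at least
$$(1-1/\ell)E\{2\,\mathrm{div}\,h^0-\|h^0\|^2\}+E\{2\,\mathrm{div}\,h-\ell\|h\|^2\}.$$
This is at least the bracket in (10) with $Z_w=Z$. The proof of Theorem 2 applies and gives both lower bounds.

By the identity of Brown (1971), the average gain of any estimator under $\Pi$ is at most $\sum_iJ_i$. For minimax estimators, the two priors in the proof of Theorem 1 then give the upper bound directly.

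For arbitrary estimators, use the first of those priors. Project $\delta(Z)$ onto the ball of radius $p$ centered at $Z$. The projection cannot increase the loss unless $\|Z-\beta\|>p$, so it increases the risk by at most $e^{-p}$ for large $p$. The projected estimator has risk at most $4p^2$ everywhere. Since $p^2\,\Pi(\Theta_q^c)=o(\Delta)$ by (6), the upper bound follows as before. ■
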